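\documentclass[letterpaper, 11pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A sharp threshold for minimal Steklov-Neumann eigenvalues\\ of large even index}
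\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35P15, 35P20, 49R05, 34B30}
\keywords{Steklov-Neumann eigenproblem, extremal eigenvalues, symmetry breaking, Hill's equation}

\begin{abstract}
Let the unit circle be divided into a Steklov part and a Neumann part, the latter occupying a fraction $\eps$ of its length. Kao, Osting, Tan, and Viator conjectured that the $k$-th Steklov-Neumann eigenvalue of the disk is smallest when the Steklov part consists of $k+1$ equal and equally spaced arcs. Sun showed that this fails for each fixed even $k$ as $\eps\to0$. For large even $k$ and for $\eps$ below an absolute constant, we determine where the conjecture becomes true. Fix $\delta>0$ and let $k\ge k_0(\delta)$ be even. If $\pi^2k^2\eps^3\ge(1+\delta)\log k$, we prove that the equally spaced arcs are the only minimizer up to rotation, even among densities. If $\pi^2k^2\eps^3\le(1-\delta)\log k$, we construct a better partition with fewer arcs. We also find the first three terms of the minimal eigenvalue when $k\to\infty$ through even values and $k^2\eps^3/\log k$ has a finite positive limit.
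\end{abstract}

\maketitle

\section{Introduction}
Let $\D$ be the unit disk and split its boundary into two measurable sets, $\S^1=\Gamma_S\sqcup\Gamma_N$. The associated Steklov-Neumann (S-N) eigenproblem is
\begin{subequations}\label{e:SN}
\begin{alignat}{2}
\Delta u&=0&&\qquad\text{in }\D,\\
\partial_r u&=\sigma u&&\qquad\text{on }\Gamma_S,\\
\partial_r u&=0&&\qquad\text{on }\Gamma_N.
\end{alignat}
\end{subequations}
We write $0=\sigma_0<\sigma_1(\Gamma_S)\le\sigma_2(\Gamma_S)\le\cdots$ for its eigenvalues. This paper is about the best lower bound for $\sigma_k$ when the Steklov fraction $\alpha\in(0,1)$ is prescribed, namely
\begin{equation}\label{e:Min}
\sigma_{k,\alpha}^{\bigtriangledown}=\inf\big\{\sigma_k(\Gamma_S)\colon|\Gamma_S|=2\pi\alpha\big\}.
\end{equation}

Questions of this type go back to the vibrating string. In \cite{Krein}, Krein found the extreme values of every Dirichlet eigenvalue of a string with given mass and bounded density; the optimal strings are periodic. In \cite{AIN}, Ammari, Imeri, and Nigam computed how the spectrum of a mixed problem responds when a short Steklov arc is made Neumann. In \cite{KM}, Kao and Mohammadi optimized Steklov eigenvalues over densities lying between two positive constants and obtained bang-bang minimizers. In \cite{KOTV}, Kao, Osting, Tan, and Viator studied \eqref{e:Min}, which had been proposed by Nigam, by relaxation and by computation. Their conjecture for the disk is our starting point.

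\subsection*{The relaxed problem and the conjecture for the disk}
For a density $\rho$ in
\[
\calA_\alpha\coloneqq\Big\{\rho\in L^\infty(\S^1)\colon0\le\rho\le1,\ \int_{\S^1}\rho\,ds=2\pi\alpha\Big\},
\]
let $\lambda_k(\rho)$ be the $k$-th non-trivial eigenvalue for the boundary condition $\partial_ru=\lambda\rho u$, so that $\lambda_k(\one_{\Gamma_S})=\sigma_k(\Gamma_S)$. The minimum of $\lambda_k$ over $\calA_\alpha$ is attained and equals $\sigma_{k,\alpha}^\bigtriangledown$ \cite[Theorems 1.1 and 1.3]{KOTV}. Let $\calI_\alpha^n\subset\S^1$ consist of $n$ equally spaced arcs, each of length $2\pi\alpha/n$.

\begin{conj}[{\cite[Conjecture 1.6(1)]{KOTV}}]\label{c:Disk}
The minimizers of $\lambda_k$ in $\calA_\alpha$ are exactly the rotations of $\one_{\calI_\alpha^{k+1}}$.
\end{conj}

The evidence in \cite{KOTV} consists of computations for $k\le12$ and of \cite[Theorem 1.7(3)]{KOTV}, which shows that $\calI_\alpha^{k+1}$ is optimal for the problem linearized at $\alpha=1$. In \cite{Sun}, Sun proved the conjecture for $k=1$ and obtained asymptotics of the minimum as $\alpha\to1$ for each fixed $k$. Sun also showed that for each fixed even $k$, two Neumann arcs do better than $k+1$ once $\alpha$ is close enough to $1$. The cause is a logarithmic self-interaction of short Neumann arcs, which the linearization does not see. The error terms in that comparison depend on $k$. It therefore does not tell us how far the failure extends, or whether the conjecture holds beyond it.

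\subsection*{Main results}
We answer both questions for large even $k$, in a range of $\alpha$ that is independent of $k$. Throughout, we write
\begin{equation}\label{e:gamma}
\eps\coloneqq1-\alpha,\qquad\qquad\gamma\coloneqq\frac{\pi^2k^2\eps^3}{\log k}.
\end{equation}

\begin{thm}(Threshold)\label{t:Threshold}
There is an absolute constant $\alpha_0<1$ with the following property. For every $\delta\in(0,1)$ there is $k_0$ such that, for all even $k\ge k_0$ and all $\alpha\in[\alpha_0,1)$, the following hold.
\begin{enumerate}
\item (Lower bound) If $\gamma\ge1+\delta$, then
\[
\lambda_k(\rho)\ge\sigma_k(\calI_\alpha^{k+1})\qquad\text{for all }\rho\in\calA_\alpha,
\]
with equality only for the rotations of $\one_{\calI_\alpha^{k+1}}$.
\item (Counterexample) If $\gamma\le1-\delta$, then there is a union $\Gamma_S$ of $\lfloor(1-\delta)k\rfloor$ arcs with $|\Gamma_S|=2\pi\alpha$ and $\sigma_k(\Gamma_S)<\sigma_k(\calI_\alpha^{k+1})$.
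\end{enumerate}
\end{thm}

Part (2) is proven in Section~\ref{s:Equal} and part (1) in Section~\ref{s:Proof}. Thus, for large even $k$, Conjecture~\ref{c:Disk} changes from false to true at
\[
1-\alpha=\big(1+o(1)\big)\Big(\frac{\log k}{\pi^2k^2}\Big)^{1/3}.
\]
In particular, for each fixed $\alpha\in[\alpha_0,1)$ it holds for all but finitely many even $k$. The next result shows the transition in the minimal value, and gives the size of the best possible improvement on $\calI_\alpha^{k+1}$ near the threshold.

\begin{thm}(Critical window)\label{t:Window}
Let $k\to\infty$ through even values, and let $\alpha$ vary so that $\gamma\to\gamma_0\in(0,\infty)$. Then
\begin{align}
\sigma_k(\calI_\alpha^{k+1})&=\frac{k+1}2-\frac1{4k\eps}+\big(\gamma_0-2+o(1)\big)\frac{\log k}{12k},\label{e:WinReg}\\
\sigma_{k,\alpha}^\bigtriangledown&=\frac{k+1}2-\frac1{4k\eps}+\big(E(\gamma_0)+o(1)\big)\frac{\log k}{12k},\qquad
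E(\gamma_0)=\begin{cases}-1/\gamma_0,&\gamma_0\le1,\\ \gamma_0-2,&\gamma_0\ge1.\end{cases}\label{e:WinMin}
\end{align}
For $\gamma_0\le1$, the expansion \eqref{e:WinMin} is achieved by partitions with $(\gamma_0+o(1))k$ Neumann arcs of equal length.
\end{thm}

Theorem~\ref{t:Window} is proven in Sections~\ref{s:Equal} and~\ref{s:Proof}. The following heuristic explains the constant. After rescaling the wavelength to $2\pi$, there are $k+1$ sites at which a Neumann arc is inexpensive, and the average Neumann length per site is $t_*\approx\pi\eps$. Up to a term linear in $t$, an arc of length $t$ contributes a multiple of $t^3-2t_*t^2/\gamma$ to the eigenvalue. The cubic term is the cost of covering a near-zero of the eigenfunction. The quadratic term is the logarithmic self-interaction, which matters because an eigenfunction cannot alternate in sign over an odd number of arcs. This cubic polynomial agrees at $t_*$ with its convex envelope on $[0,\infty)$ exactly when $\gamma\ge1$.

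Since Theorem~\ref{t:Threshold}(1) is an exact inequality, an expansion alone cannot prove it. We decouple the circle into $k+1$ cells by a bracketing inequality that loses nothing at $\calI_\alpha^{k+1}$, and prove a sharp inequality on each cell subject to one linear constraint. We then place the cells so that the $k+1$ constraints are linearly dependent.

\begin{rem}
The constants $\alpha_0$ and $k_0$ are not explicit. We do not decide Conjecture~\ref{c:Disk} for $\alpha<\alpha_0$, for small $k$, or when $\gamma=1+o(1)$, and we do not address the multiplicities predicted in \cite{KOTV}. The even-index minimizers displayed there have $\alpha=1/2$, and hence $\gamma>7$.
\end{rem}

\subsection*{Outline}
In Section~\ref{s:Hill}, we replace \eqref{e:SN} by a nonlocal Hill equation. In Section~\ref{s:Equal}, we construct the counterexamples. In Section~\ref{s:Penal}, we obtain the rough structure of minimizers of a penalized problem. In Section~\ref{s:Cell}, we prove the inequalities on a single cell. In Section~\ref{s:Proof}, we assemble them into the lower bounds.

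\section{Reduction to a nonlocal Hill equation}\label{s:Hill}
From now on $k$ is even and $n\coloneqq k+1$. We argue along sequences with $k\to\infty$ and $\eps\to0$. The symbols $o$, $O$, and $\sim$ refer to such a sequence, statements are meant for all sufficiently late terms, and $c,C>0$ do not depend on the term. Functions are complex-valued unless stated otherwise.

We begin with two rough bounds,
\begin{equation}\label{e:Rough}
\lambda_k(\rho)\ge\frac k2\quad(0\le\rho\le1),\qquad\qquad\sigma_k(\calI_{1-\eps}^n)\le\frac n2(1+C\eps^3).
\end{equation}
The first follows by comparison with $\rho=1$. For the second, use the $n$ trial functions $r^{n/2}\cos\frac{n(\theta-\theta_j)}2$ supported in the sectors $|\theta-\theta_j|\le\pi/n$, where the $\theta_j$ are the centers of the Steklov arcs.

Given $\rho$ and $\lambda>0$, we rescale by setting
\[
L=2\pi\lambda,\qquad\T=\R/L\Z,\qquad\chi(x)=1-\rho(x/\lambda),\qquad m=\int_\T\chi\,dx.
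\]
Functions on $\T$ are identified with periodic functions on $\R$. Let $\Lambda=(-d^2/dx^2)^{1/2}$ and
\[
Q(u)=\langle\Lambda u,u\rangle-\int_\T(1-\chi)|u|^2dx,\qquad u\in H^{1/2}(\T).
\]
By the min-max principle, $\lambda_k(\rho)\le\lambda$ (respectively, $<\lambda$) if and only if $Q$ is nonpositive (respectively, negative definite) on some $n$-dimensional space.

The operator $K=(\Lambda+1)^{-1}$ is convolution over $\R$ with
\begin{equation}\label{e:K}
K(x)=\int_0^\infty e^{-p|x|}\,d\varpi(p),\qquad d\varpi(p)=\frac{p\,dp}{\pi(1+p^2)},
\end{equation}
as one checks by taking Fourier transforms. This kernel is positive, has integral $1$, and satisfies
\begin{equation}\label{e:Kbounds}
K(x)\le x^{-2},\quad 0<-K'(x)\le x^{-1}\quad(x>0),\qquad K(x)=\frac1\pi\log\frac1x+O(1)\quad(0<x\le1).
\end{equation}
It extends holomorphically from $x>0$ to $\Re x>0$, with $|K(x)|\le K(\Re x)$, and the last formula remains valid for $|x|\le1$, $|\arg x|\le\pi/4$. If $u$ is a null vector of $Q$, that is, $(\Lambda-1+\chi)u=0$, then $u\in H^1(\T)$, and $f\coloneqq\chi u$ and $y\coloneqq2Ku$ satisfy
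\begin{equation}\label{e:Null}
u=y-Kf,\qquad\qquad y''+y=2f.
\end{equation}
This separation into a propagating part and a local part is classical in the theory of water waves \cite{KMV}, where $y$ is an exponentially weighted depth average of the kind used by John \cite{John}.

When $\chi=\one_N$, we call the components of $N$ \emph{gaps}, and for $y\in H^1(\T)$ we define
\begin{equation}\label{e:q}
q(y)=\frac12\int_\T\big(|y'|^2-|y|^2\big)dx+\max_{f\in L^2(N)}\Big\{2\Re\langle f,y\rangle-\|f\|^2-\langle Kf,f\rangle\Big\}.
\end{equation}
For a null vector as in \eqref{e:Null}, the maximum is attained at $f=\chi u$, and $q(y)=0$.

\begin{lem}\label{l:Index}
The forms $q$ and $Q$ have the same number of negative eigenvalues and the same nullity.
\end{lem}
\begin{proof}
The maximum in \eqref{e:q} equals $\min_w\{\langle(\Lambda+1)w,w\rangle+\int_N|y-w|^2\}$; the minimizer is $w=Kf$, where $f+Kf=y$ on $N$. With $u=y-w$, we have the identity
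\[
\frac12\int_\T\big(|y'|^2-|y|^2\big)+\langle(\Lambda+1)w,w\rangle+\int_N|y-w|^2=Q(u)+\frac12\big\|(\Lambda+1)y-2u\big\|^2 .
\]
Thus a single form in $(y,w)\in H^1\times H^{1/2}$ is equivalent both to the direct sum of $q$ and a positive definite form, and to the direct sum of $Q$ and a positive definite form.
\end{proof}

\section{Partitions with equal gaps and proof of Theorem~\ref{t:Threshold}(2)}\label{s:Equal}
Our competitors have gaps of equal length whose spacings agree modulo $\pi$. Put $\Psi(m)=\sqrt{m^2+\pi^2}-m$.

\begin{prop}\label{p:Equal}
Let $N$ consist of $M\to\infty$ gaps of common length $t\to0$. Suppose that the distances between consecutive centers are $\pi n_j+d$, where $d\to0$ and $n_1,\dots,n_M$ are positive integers with sum $n$. Thus $m=Mt$ and $L=n\pi+Md$. There are numbers $L_\pm$, each of the form
\begin{equation}\label{e:Lpm}
n\pi-\Psi(m)+\big(1+o(1)\big)\frac{mt^2}6-\big(1+o(1)\big)\,m|\Psi'(m)|\,\frac t\pi\log\frac1t,
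\end{equation}
such that $\lambda_k(\rho)<\lambda$ if $L>L_+$, and $\lambda_k(\rho)>\lambda$ if $L<L_-$.
\end{prop}

\begin{proof}
Let $a=\frac t\pi\log\frac1t$, and let $P$ be the projection of $L^2(N)$ onto the functions that are constant on each gap. By \eqref{e:Kbounds} and Schur's test, the compression of $K$ to $L^2(N)$ is $aP+O(t)$ in norm. Since $a^2=O(t)$, the maximum in \eqref{e:q} is $\langle(1-aP+O(t))y,y\rangle_{L^2(N)}$. Also $\|y-Py\|_{L^2(N)}\le t\|y'\|_{L^2(N)}$. Hence $2q$ lies between two Sturm-Liouville forms $\int_\T(p|y'|^2+V|y|^2)$ in which $(p,V)=(1,-1)$ off $N$, while on $N$ the coefficients are constants
\[
p=1+o(t^2),\qquad V=1-2a+O(t).
\]
By Lemma~\ref{l:Index}, it suffices to treat one such form.

Its rotation number is the mean increase, per turn around $\T$, of the Pr\"ufer angle for $(py')'=Vy$. As $k$ is even, the form has at least $k+1$ negative eigenvalues if the rotation number exceeds $k\pi$, and at most $k$ nonpositive ones if it is less than $k\pi$; see \cite[Chapter 2]{BES}. A segment of length $\pi$ outside $N$ adds exactly $\pi$ to the Pr\"ufer angle. The rotation number is therefore $n\pi-M\eta$, where $\pi-\eta$ is the rotation number per period for the equation with one gap in each period $\pi+d$. The number $\eta$ is nonincreasing in $d$, and we must find the $d$ for which $\eta=\pi/M$.

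The solutions that are even and odd about the center of a gap continue, at distance $x$ to the right of the gap, as multiples of $\cos(x-\delta_1)$ and $\sin(x+\delta_2)$, where
\[
\tan\delta_1=\sqrt{pV}\,\tanh\big(\tfrac t2\sqrt{V/p}\big),\qquad\tan\delta_2=\tanh\big(\tfrac t2\sqrt{V/p}\big)\big/\sqrt{pV}.
\]
Set
\[
\tau=\delta_1+\delta_2=t\big(1-a+O(t)\big),\qquad z=t-2\delta_2-d=\big(1+o(1)\big)\frac{t^3}6-d.
\]
Evaluating the two solutions midway between gaps shows that half the trace of the period map is $-\cos(z+\tau)/\cos\tau$. For $z=0$ the odd solution is antiperiodic with one zero per period, so $\eta=0$. Consequently, for $0\le z\le1$,
\[
\cos\eta=\frac{\cos(z+\tau)}{\cos\tau},\qquad\text{that is,}\qquad2\sin\frac{\eta+z}2\,\sin\frac{\eta-z}2=\tan\tau\,\sin z .
\]
Take $\eta=\pi/M$. The first equation gives $0<\eta-z\le\tau$, and the second then gives $\tilde\tau\coloneqq(\eta^2-z^2)/(2z)=\tau(1+O(t))$. Solving for $z$, we obtain $Mz=\Psi(M\tilde\tau)=\Psi\big(m(1-a+O(t))\big)$. Since $m\Psi''(m)\le C|\Psi'(m)|$ for all $m>0$, the corresponding value of $n\pi+Md$ has the form \eqref{e:Lpm}.
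\end{proof}

Suppose that $L\sim n\pi$, so that $m\sim\pi n\eps$, and put
\[
t_*=\frac mn,\qquad\Theta=\frac{3|\Psi'(m)|\log(1/t_*)}{\pi t_*}.
\]
If $M\sim\theta n$ with $\theta\in(0,1]$ fixed, then \eqref{e:Lpm} reads
\begin{equation}\label{e:Ltheta}
L_\pm=n\pi-\Psi(m)+\frac{mt_*^2}6\Big(\frac1{\theta^2}-\frac{2\Theta}\theta+o(1+\Theta)\Big).
\end{equation}
If $m$ is bounded, then $\Theta\to\infty$. If $m\to\infty$, then
\begin{equation}\label{e:Theta}
\Theta\sim\frac{3\pi\log(1/t_*)}{2m^2t_*}\sim\frac1\gamma\cdot\frac{3\log(1/\eps)}{2\log k}.
\end{equation}
By \eqref{e:gamma}, the last factor is at least $1-o(1)$ when $\gamma$ is bounded above, and at most $1+o(1)$ when $\gamma$ is bounded away from $0$.

\begin{proof}[Proof of Theorem~\ref{t:Threshold}(2)]
Consider any sequence with $k\to\infty$ and $\gamma\le\theta\coloneqq1-\delta$; then $\eps\to0$. Take $\lambda=\sigma_k(\calI_\alpha^n)$. By \eqref{e:Rough}, $L\sim n\pi$, and so $\liminf\Theta\ge1/\theta$. Proposition~\ref{p:Equal} with $M=n$ shows that $L$ is at least the value \eqref{e:Ltheta} with $1$ in place of $\theta$. Now keep $L$ and $m$, and take $M=\lfloor\theta k\rfloor$, $t=m/M$, $d=(L-n\pi)/M$, with any choice of the $n_j$. Since
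\[
(1-2\Theta)-\Big(\frac1{\theta^2}-\frac{2\Theta}\theta\Big)=\Big(\frac1\theta-1\Big)\Big(2\Theta-1-\frac1\theta\Big)\ge c(1+\Theta),
\]
the new partition has $L>L_+$. Its $k$-th eigenvalue is therefore less than $\lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{e:WinReg} and of the upper bound in \eqref{e:WinMin}]
Here $\Theta\to1/\gamma_0$. For $L=n\pi+O(1)$ and $m=\eps L$, we have $\Psi(m)=\frac{\pi^2}{2m}+O(m^{-3})$, whence
\begin{equation}\label{e:Convert}
\frac{\Psi(m)}{2\pi}=\frac1{4k\eps}+o\Big(\frac{\log k}k\Big),\qquad\qquad\frac{mt_*^2}{12\pi}\sim\gamma_0\frac{\log k}{12k}.
\end{equation}
For $M=n$ and $\lambda=\sigma_k(\calI_\alpha^n)$ we have $L_-\le L\le L_+$, which is \eqref{e:WinReg}. If $\gamma_0\le1$, take $M=\lfloor\gamma_0n\rfloor$, and let $\lambda$ be the right side of \eqref{e:WinMin} with $o(1)$ replaced by any fixed positive number. Then $L>L_+$ by \eqref{e:Ltheta} and \eqref{e:Convert}, so this partition has $\sigma_k<\lambda$.
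\end{proof}

\section{Analysis of a penalized problem}\label{s:Penal}
In the rest of the paper we assume that
\begin{equation}\label{e:Standing}
k\to\infty,\qquad\eps\to0,\qquad\liminf\gamma>0,
\end{equation}
and we set $\kappa\coloneqq\big(\eps+(n\eps)^{-1/2}\big)^{1/3}$, which tends to $0$. To control the Lagrange multiplier of the mass constraint, we consider the problem
\begin{equation}\label{e:Penal}
\min\Big\{\log\lambda_k(\rho)-\kappa^3\eps(\rho)\colon\ 0\le\rho\le1,\ \eps(\rho)\le\eps\Big\},\qquad\eps(\rho)\coloneqq\frac1{2\pi}\int_{\S^1}(1-\rho)\,ds.
\end{equation}
We use two facts from \cite[Lemma 2.2(b),(e)]{KOTV}. First, $\lambda_k$ is weak$^*$ continuous on $\calA_\alpha$, and hence by homogeneity on the set in \eqref{e:Penal}; so a minimizer exists. Second, under a perturbation $\dot\rho$, the derivatives of the branches leaving an eigenvalue $\lambda$ are the eigenvalues of the form $-\lambda\int\dot\rho u^2$ relative to $\int\rho u^2$ on the eigenspace.

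\begin{prop}\label{p:Structure}
Let $\hat\rho$ be any minimizer in \eqref{e:Penal}, let $\hat\eps=\eps(\hat\rho)$, and rescale with $\lambda=\lambda_k(\hat\rho)$.
\begin{enumerate}
\item[(a)] $\hat\eps\sim\eps$, $L\ge k\pi$, and $m\sim\pi n\eps$.
\item[(b)] $\chi=\one_N$, where $N$ is a union of closed gaps of length at most $\kappa$, at distance at least $3$ from one another.
\item[(c)] If $x<x'$ belong to $N$, then $\dist(x'-x,\pi\Z)\le\kappa\big(1+|N\cap[x,x']|\big)$.
\item[(d)] If $\hat\eps<\eps$, there is a vector $u$ whose components are null vectors of $Q$, such that $\frac1L\int_\T(1-\chi)|u|^2=1$ and $|u|^2=\kappa^3$ at the endpoints of every gap.
\end{enumerate}
\end{prop}

\begin{proof}
Comparing with $\one_{\calI_\alpha^n}$ and using \eqref{e:Rough}, we get $\lambda\le\frac n2(1+C\eps^3)$ and $\kappa^3(\eps-\hat\eps)\le C(n^{-1}+\eps^3)=o(\kappa^3\eps)$. This gives (a).

\smallskip\noindent\emph{Step 1: the optimality condition.}
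For each admissible competitor $\tilde\chi$, consider the form
\[
v\mapsto\int(\tilde\chi-\chi)v^2-\frac{\kappa^3}L\int(\tilde\chi-\chi)\int(1-\chi)v^2
\]
on the real null space of $Q$. It is not negative definite, since otherwise moving toward $\tilde\chi$ would lower the objective. These forms make up a convex set. We separate it from the cone of negative definite forms, a standard device used also in \cite[Lemma 4.1]{Sun}. This yields a positive semidefinite matrix, and its square root yields a vector $u$ of real null vectors such that $\frac1L\int(1-\chi)|u|^2=1$ and $\chi$ minimizes $\int\tilde\chi(|u|^2-\kappa^3)$. By the bathtub principle there is $h\in[0,\kappa^{3/2}]$, with $h=\kappa^{3/2}$ if $\hat\eps<\eps$, such that
\begin{equation}\label{e:Bathtub}
\chi=1\ \text{ a.e. on }\{|u|<h\},\qquad\chi=0\ \text{ a.e. on }\{|u|>h\}.
\end{equation}
In the notation of \eqref{e:Null}, it follows that $|f|\le h\chi$ and $|Kf|\le h$, that $|y|\le2h$ on the essential support $N$ of $\chi$, and that
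\begin{equation}\label{e:Exact}
2f\cdot u'=-\big((h^2-|u|^2)_+\big)'\qquad\text{a.e.}
\end{equation}

\smallskip\noindent\emph{Step 2: an almost conserved quantity.}
Let $H=|y|^2+|y'|^2$, so that $H'=4f\cdot u'+4f\cdot(Kf)'$. For a bounded interval $J\subset\R$, skew-symmetry gives $\int_Jf\cdot(K*(f\one_J))'=0$. Therefore
\[
\Big|\int_Jf\cdot(Kf)'\Big|\le h^2\int_J\int_{\R\setminus J}|K'(x-x')|\,dx'dx\le2h^2\int_0^\infty K=h^2.
\]
With \eqref{e:Exact}, this shows that the oscillation of $H$ is at most $6h^2$. The mean of $|y|^2$ is $1+O(h)$, and by \eqref{e:Null} so is that of $|y'|^2$. Thus $H=2+O(h)$ everywhere, and $|y'|\ge1$ on $N$. For $x<x'$ in $N$, variation of constants gives
\[
|\sin(x'-x)|\le|y'(x)\sin(x'-x)|\le4h+2h\int_x^{x'}\chi .
\]
As $h=o(\kappa)$, this proves (c). It also shows that $N$ splits into clusters of diameter $O(h)$, at distance at least $3$ from one another.

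\smallskip\noindent\emph{Step 3: each cluster is a gap.}
Let $J$ be the convex hull of a cluster and $t=\int_J\chi$. By \eqref{e:Bathtub}, $|u|=h$ at the endpoints of $J$. We claim that $|u|<h$ in the interior, which will prove (b) and (d). On $J$, write $u=v-w$ with $w=K*(f\one_J)$. By Step 2 and \eqref{e:K}, we have $|v|+|v''|\le Ch$ and $|v'|^2=2+O(h)$ on $J$, so $(v\cdot v')'\ge1$. Moreover, $|w|\le h$ and $\|w'\|_{L^2(\R)}\le\|f\|_{L^2(J)}\le h\sqrt t$. Hence, for $x,x'\in J$ with $d=x-x'>0$,
\begin{equation}\label{e:Pair}
(u\cdot v')(x)-(u\cdot v')(x')\ge\frac d2-2h\sqrt{td},\qquad
K'(d)\,u(x)\cdot u(x')\le\frac{|u(x)-u(x')|^2}{4d}\le C(d+t).
\end{equation}

Suppose that $|u|\ge h$ at an interior point. This point divides $J$ into a left part $J_-$ and a right part $J_+$, with masses $t_\pm=\int_{J_\pm}\chi>0$. By \eqref{e:Exact}, $\int_{J_\pm}f\cdot u'=0$. Using skew-symmetry again,
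\[
\int_{J_\pm}\chi\,u\cdot v'=\int_{J_\pm}f\cdot w'=\pm\int_{J_+}\int_{J_-}K'(x-x')\,f(x)\cdot f(x')\,dx'dx .
\]
Let $\E$ denote the average over $(x,x')\in J_+\times J_-$ with weight $\chi(x)\chi(x')$. Dividing by $t_\pm$ and subtracting,
\[
\E\big[(u\cdot v')(x)-(u\cdot v')(x')\big]=t\,\E\big[K'(d)\,u(x)\cdot u(x')\big].
\]
Since $\chi\le1$, we have $\E d\ge t/2$. By \eqref{e:Pair}, the left side is then at least $\frac14\E d$ and the right side is at most $Ct\,\E d$. This is impossible because $t\to0$.
\end{proof}

\section{Analysis of a single cell}\label{s:Cell}
We keep $m$ from Proposition~\ref{p:Structure} and put $t_*=m/n$. In this section, a number $\omega\in\R$ and a measurable function $g\colon(0,\infty)\to\mathbb C$ are given, subject to
\begin{equation}\label{e:Data}
e^{i\omega m}=-1,\qquad\vartheta\coloneqq\frac{3\omega^2\log(1/t_*)}{2\pi t_*}=O(1),\qquad\|g\|\coloneqq\sup_{p>0}e^p|g(p)|=o(t_*^{3/2}).
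\end{equation}
In particular, $\omega^2=o(t_*)$. They will be chosen in Section~\ref{s:Calib}.

\subsection{Bracketing with a prescribed flux}
A \emph{cell} is an interval $I=[x_-,x_+]$ of length $\ell=\pi-2b$, together with its Neumann set $N\cap I$, where $b=o(1)$ and $|N\cap I|=o(1)$. We decouple the cells for each exponential in \eqref{e:K} separately. Such superpositions are used for a similar purpose in the reflection positivity method of Giuliani, Lebowitz, and Lieb \cite{GLL}. Plain reflection is not sharp for our problem, and the role of $g$ is to correct it.

For a complex measure $\nu$ on $I$, let
\[
G_p[\nu]=\max_{v\in H^1(I)}\Big\{2\Re\int\bar v\,d\nu-\frac1{2p}\int_I\big(|v'|^2+p^2|v|^2\big)\Big\}.
\]
This is the quadratic form of the Neumann Green's function
\begin{equation}\label{e:Green}
G_p(x,x')=\sum_{j\in\Z}\big(e^{-p|x-x'+2j\ell|}+e^{-p|x+x'-2x_-+2j\ell|}\big)\le C(1+p^{-1}).
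\end{equation}
For $y\in H^1(I)$ and $f\in L^2(N\cap I)$, define
\begin{align}
\calK_I(f,y)&=\int_0^\infty G_p\Big[f\,dx+g(p)\big(y(x_+)\delta_{x_+}-y(x_-)\delta_{x_-}\big)\Big]d\varpi(p),\notag\\
q_I(y)&=\frac12\int_I\big(|y'|^2-|y|^2\big)+\max_{f\in L^2(N\cap I)}\Big\{2\Re\langle f,y\rangle-\|f\|^2-\calK_I(f,y)\Big\}.\label{e:qI}
\end{align}
Then $q_I$ is a Hermitian form on $H^1(I)$.

\begin{lem}\label{l:Bracket}
The cell forms have the following properties.
\begin{enumerate}
\item[(a)] If $\T$ is divided into cells $I_j=[x_j,x_{j+1}]$, then $q(y)\ge\sum_jq_{I_j}(y)$ for all $y\in H^1(\T)$.
\item[(b)] If $b+\frac12\int_{N\cap I}\cos^2\frac{\pi(x-x_-)}\ell\,dx>C\|g\|^2$, then $q_I$ is positive definite on $\{\int_Iy=0\}$.
\item[(c)] If $b+\frac12\int_{N\cap I}\sin^2\frac{\pi(x-x_-)}\ell\,dx>0$, then $q_I$ is coercive on $H_0^1(I)$.
\end{enumerate}
\end{lem}

\begin{proof}
{\bf (a)} Given $f\in L^2(N)$, let $v_p=e^{-p|\cdot|}*f$. Then
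\[
\langle v_p,f\rangle=2\Re\langle v_p,f\rangle-\frac1{2p}\int_\T\big(|v_p'|^2+p^2|v_p|^2\big).
\]
Use $v_p$ as a trial function for $G_p$ on every cell. The point masses cancel in the sum, and integration in $p$ gives $\langle Kf,f\rangle\le\sum_j\calK_{I_j}(f,y)$, which proves (a). For later use, we note that if
\begin{equation}\label{e:Flux}
v_p'(x_j)=2p\,g(p)\,y(x_j)\qquad\text{for all }j\text{ and }p,
\end{equation}
then $v_p$ is the maximizer on every cell, and $\langle Kf,f\rangle=\sum_j\calK_{I_j}(f,y)$.

{\bf (b), (c)} By \eqref{e:Kbounds}, $\int G_p(x,x')\,d\varpi(p)\le C(1+|\log|x-x'||)$. Taking $f=y$ in \eqref{e:qI} and using Schur's test and \eqref{e:Green}, we get
\[
q_I(y)\ge\frac12\int_I\big(|y'|^2-|y|^2\big)+\big(1-o(1)\big)\int_{N\cap I}|y|^2-C\|g\|^2\big(|y(x_-)|^2+|y(x_+)|^2\big).
\]
Let $\phi$ be the cosine in case (b) and the sine in case (c), and write $y=a\phi+y_\perp$ with $y_\perp$ orthogonal to $\phi$. The first term on the right is at least $\frac{\pi^2-\ell^2}{4\ell}|a|^2+c\|y_\perp\|_{H^1}^2$, and $\frac{\pi^2-\ell^2}{4\ell}\ge b$. Both claims now follow from $|y|^2\ge\frac34|a|^2\phi^2-3|y_\perp|^2$ and $|N\cap I|=o(1)$.
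\end{proof}

\subsection{Expansion for a centered cell}
A cell is \emph{centered} if, after a translation, $I=[-\frac\ell2,\frac\ell2]$ and $N\cap I$ is a single interval $J=[s-\frac t2,s+\frac t2]$, with $s=o(1)$ and $b>-t/4$. We allow $N\cap I=\emptyset$, and then put $t=s=0$. Lemma~\ref{l:Bracket}(c) applies to such a cell, so we may define
\begin{equation}\label{e:Phi}
\Phi(t,s,b)=\min\Big\{q_I(y)\colon y\big(\pm\tfrac\ell2\big)=\pm e^{\pm\zeta}\cos b\Big\},\qquad\zeta\coloneqq t\Big(s+\frac{i\omega}2\Big).
\end{equation}

We record the solutions of $y''+y=2f$ on $I$ for $f$ supported in $J$. Put $\beta=\tan b$, $F_1=\int_Jf\cos x$, $F_2=\int_Jf\sin x$, and $Bf(x)=\int_J\sin|x-x'|\,f(x')\,dx'$. Then, for some $a,D\in\mathbb C$,
\begin{equation}\label{e:Sol}
\begin{gathered}
y=a\sin x+D\cos x+Bf,\\
\frac{y(\pm\ell/2)}{\cos b}=(\beta D+F_1)\pm(a-\beta F_2),\qquad\frac{y'(\pm\ell/2)}{\cos b}=(\beta a+F_2)\pm(\beta F_1-D).
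\end{gathered}
\end{equation}

\begin{lem}\label{l:Expand}
For centered cells,
\[
\Phi=b-\frac{\omega^2t}4+ts^2+\frac{t^3-2\vartheta t_*t^2}{12}+R,\qquad|R|\le o\big(t_*^3+t^3+ts^2\big)+C|b|\big(b^2+\omega^2+t^2\big).
\]
Moreover, $R$ extends holomorphically to the polydisc $|t-t_*|\le t_*/2$, $|s|\le t_*$, $|b|\le t_*^2$, and $R=o(t_*^3)$ there.
\end{lem}

\begin{proof}
\emph{Step 1: an exact formula.} Let $y$ be the minimizer in \eqref{e:Phi} and $f$ the corresponding maximizer in \eqref{e:qI}. Then $y''+y=2f$, and by \eqref{e:Sol} the boundary conditions are
\begin{equation}\label{e:BC}
a=\cosh\zeta+\beta F_2,\qquad\beta D+F_1=\sinh\zeta .
\end{equation}
We claim that $(f,D)$ is a critical point, with critical value $\Phi$, of the quadratic polynomial
\begin{align*}
\calL(f,D)={}&\beta\big(\cos^2b\,\cosh(2ts)+|F_2|^2+|D|^2\big)+2\Re\big(\overline{F_2}\cosh\zeta+\overline D(F_1-\sinh\zeta)\big)\\
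&+\langle Bf,f\rangle-\|f\|^2-\calK_I(f,y).
\end{align*}
Here $\calK_I$ depends on $y$ only through the prescribed boundary values. Indeed, $\partial_D\calL=0$ is the second equation in \eqref{e:BC}, and, by the first, $\partial_f\calL=0$ says that $f$ is the maximizer in \eqref{e:qI}. For the value, integration by parts gives $\frac12\int_I(|y'|^2-|y|^2)+2\Re\langle f,y\rangle=\frac12\Re[\bar yy']_{-\ell/2}^{\ell/2}+\Re\langle f,y\rangle$. By \eqref{e:Sol} and \eqref{e:BC},
\begin{align*}
\tfrac12\Re[\bar yy']_{-\ell/2}^{\ell/2}&=\beta\cos^2b\,\cosh(2ts)+\Re\big(\overline{F_2}\cosh\zeta-\overline D\sinh\zeta\big),\\
\Re\langle f,y\rangle&=\Re\big(\overline{F_2}\cosh\zeta+\overline DF_1\big)+\beta|F_2|^2+\langle Bf,f\rangle .
\end{align*}
Adding these and $\Re\,\overline D(\beta D+F_1-\sinh\zeta)=0$ proves the claim. If $t=0$, then $D=0$ and $\Phi=\sin b\cos b+O(\|g\|^2)$, so from now on $t>0$.

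\smallskip\noindent\emph{Step 2: an approximate critical point.}
The homogeneous quadratic part of $\calL$ is
\[
(\beta+t)|D|^2-\|f-D\|_{L^2(J)}^2+o\big(\|f\|^2+t|D|^2\big),
\]
and $\beta+t\ge c(t+|b|)$. It is thus uniformly nondegenerate for the norm $(\|f\|^2+(t+|b|)|D|^2)^{1/2}$. Consequently, at any point $(f_0,D_0)$,
\begin{equation}\label{e:Newton}
\big|\Phi-\calL(f_0,D_0)\big|\le Ct\|\partial_f\calL\|_\infty^2+\frac{C|\partial_D\calL|^2}{t+|b|}.
\end{equation}
Choose $D_0=i\omega/2$ and $f_0(x)=x+D_0$, so that $\int_Jf_0=\zeta$. Write $\varrho=|s|+t$ and $r=\varrho+|\omega|$. By Taylor's formula,
\[
F_1-\sinh\zeta=O(tr\varrho^2),\quad F_2=O(tr\varrho),\quad\Re F_2=\int_Jx^2+O(t\varrho^4),\quad\cosh\zeta=1+O(t^2r^2),
\]
and $Bf_0=O(t^2r)$ on $J$. On $J\times J$ we have $\int G_p\,d\varpi=K(x-x')+O(1)$. Hence, by \eqref{e:Kbounds} and \eqref{e:Green},
\[
\calK_I(f_0,y)=\frac{t^2}\pi\Big(s^2+\frac{\omega^2}4\Big)\log\frac1t+O\big(t^2r^2+\|g\|^2\big).
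\]
Since $\|f_0\|^2=\int_Jx^2+\omega^2t/4$ and $\int_Jx^2=ts^2+t^3/12$, we find
\begin{align*}
\calL(f_0,D_0)={}&b-\frac{\omega^2t}4+ts^2+\frac{t^3}{12}-\frac{\omega^2t^2}{4\pi}\log\frac1t\\
&+o(t\varrho^2)+O\big(\omega^2t^2+\|g\|^2+|b|(b^2+\omega^2+t^2)\big).
\end{align*}
The same estimates give
\[
\|\partial_f\calL\|_\infty\le C\big(r\varrho^2+tr\log\tfrac1t+\|g\|\big),\qquad|\partial_D\calL|\le C\big(|b\omega|+tr\varrho^2\big),
\]
so the right side of \eqref{e:Newton} is absorbed by the error terms already present. Finally, $\omega^2=o(t_*)$ implies $\omega^2t^2(1+|\log(t/t_*)|)=o(t_*^3+t^3)$. We may therefore replace $\log\frac1t$ by $\log\frac1{t_*}$, which gives the expansion.

\smallskip\noindent\emph{Step 3: complex parameters.}
Substitute $x=s+t\xi$, and regard $(f,D)$ as an element of the fixed real Hilbert space $L^2((-\frac12,\frac12);\R^2)\times\R^2$. In the kernels, $|x-x'|$ becomes $t|\xi-\xi'|$, and every other distance in \eqref{e:Green} is an affine function of $(t,s,b)$. The coefficients of $\calL$ thus extend holomorphically to the polydisc. The estimates of Step 2 use only Taylor's formula and bounds for $K$ and $G_p$ that remain valid there, so they hold with $t,s,b$ replaced by their moduli. Since $|\beta+t|\ge ct_*$, the complex-bilinear extension of the quadratic part is still uniformly nondegenerate. Hence the critical value is holomorphic and satisfies \eqref{e:Newton}.
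\end{proof}

\subsection{Two calibrations}\label{s:Calib}
\begin{defin}\label{d:Calib}
A \emph{calibration} consists of $\omega,g$ as in \eqref{e:Data} and real numbers $\mu=o(t_*)$ and $b_0\in[ct_*^3,Ct_*^3]$, such that $\Phi\ge0$ for all centered cells with
\begin{equation}\label{e:Budget}
\ell-\mu t\le\pi-2b_0 .
\end{equation}
\end{defin}
Condition \eqref{e:Budget} says that $b=b_0-\mu t/2+d$ with $d\ge0$. It implies $b>-t/4$, and in Lemma~\ref{l:Expand} it implies
\begin{equation}\label{e:Rsmall}
R=o\big(d+t_*^3+t^3+ts^2\big).
\end{equation}

The first calibration is explicit but not exact.

\begin{lem}\label{l:CalibA}
For fixed $\delta>0$, the choice $\omega=\pi/m$, $g=0$, $\mu=-\omega^2/2-\vartheta^2t_*^2/6$, $b_0=\delta t_*^3$ is a calibration, and $\Phi>0$ under \eqref{e:Budget}.
\end{lem}
\begin{proof}
Condition \eqref{e:Data} holds by \eqref{e:Theta} and \eqref{e:Standing}. We have $\Phi=d+\delta t_*^3+ts^2+\frac1{12}t(t-\vartheta t_*)^2+R$, which is positive by \eqref{e:Rsmall}.
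\end{proof}

The second is built from the equally spaced partition with the same rescaled Neumann length $m$. Since $\hat\rho$ minimizes $\lambda_k$ in $\calA_{1-\hat\eps}$, we have $m\le2\pi\hat\eps\,\sigma_k(\calI_{1-\hat\eps}^n)$. By continuity there is $\eps_*\in(0,\hat\eps]$ such that
\begin{equation}\label{e:Ref}
L_*\coloneqq2\pi\sigma_k(\calI_{1-\eps_*}^n)=m/\eps_*\ge L.
\end{equation}
We call $\calI_{1-\eps_*}^n$, rescaled to length $L_*$, the \emph{reference partition}. Its gaps have length $t_*$ and are centered at the multiples of $\ell_*=L_*/n=\pi-2b_*$. By \eqref{e:Rough}, Proposition~\ref{p:Equal}, and $m|\Psi'(m)|\le\Psi(m)\le\pi^2/(2m)$,
\begin{equation}\label{e:bstar}
-Ct_*^3\le b_*\le\big(1+o(1)\big)\frac{\pi^2t_*}{4m^2}.
\end{equation}
By \eqref{e:Theta}, $m^{-2}=o(t_*)$, so $b_*=o(t_*^2)$. The null space of $Q$ for the reference partition is non-trivial. It is spanned by \emph{Bloch waves}, that is, by nonzero null vectors with $u(x+\ell_*)=-e^{i\eta}u(x)$, where $\eta\in(-\pi,\pi]$ and $e^{in\eta}=-1$.

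\begin{lem}\label{l:Bloch}
For every Bloch wave, the coefficient $a$ in \eqref{e:Sol} on $[-\frac{\ell_*}2,\frac{\ell_*}2]$ is nonzero. If $a=1$, then $u$ and $y$ equal $\sin x+o(1)$ on this interval, and
\[
\frac{|\eta|}{t_*}\le\big(1+o(1)\big)\frac\pi m+Ct_*,\qquad\|f\|_\infty\le C\Big(\frac1m+t_*\Big).
\]
\end{lem}
\begin{proof}
Write $t=t_*$. On the gaps $f+Kf=y$, and $\|Kf\|_\infty=o(\|f\|_\infty)$. Since $|f|$ has period $\ell_*$, it follows that $f=D+ax+o(|D|+t|a|)$ on the central gap. Hence $(a,D)\ne0$ and
\[
F_1=tD+o\big(t|D|+t^2|a|\big),\qquad F_2=O\big(t^2|D|+t^3|a|\big).
\]
By \eqref{e:Sol}, the Bloch conditions for $y$ and $y'$ are
\[
\cos\tfrac\eta2\,(\beta D+F_1)=i\sin\tfrac\eta2\,(a-\beta F_2),\qquad\cos\tfrac\eta2\,(\beta a+F_2)=i\sin\tfrac\eta2\,(\beta F_1-D).
\]
Both left sides are $o(|a|+|D|)$, so $\eta=o(1)$. As $\beta=o(t)$, the first equation shows that $a\ne0$, and that $D=i\eta/(2t)+o(|\eta|/t+t)$ when $a=1$. The second then becomes
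\[
\big(1+o(1)\big)\frac{\eta^2}{4t}=\beta+O\big(t|\eta|+t^3\big).
\]
Now \eqref{e:bstar} gives the bound for $\eta$. The remaining claims follow from the resulting bound $|D|\le C(m^{-1}+t)$.
\end{proof}

\begin{prop}\label{p:CalibB}
If $\liminf\gamma>1$, there is a calibration with $\pi-2b_0=\ell_*-\mu t_*$ such that, under \eqref{e:Budget}, $\Phi$ vanishes only at $(t,s,b)=(t_*,0,b_*)$.
\end{prop}
\begin{proof}
Fix a Bloch wave with $a=1$, let $v_p=e^{-p|\cdot|}*f$, and set
\[
\omega=\frac\eta{t_*},\qquad g(p)=\frac{v_p'(\ell_*/2)}{2p\,y(\ell_*/2)}.
\]
Then $e^{i\omega m}=e^{in\eta}=-1$. By Lemma~\ref{l:Bloch} and \eqref{e:Theta}, $\limsup\vartheta<1$. The gaps on either side of $\ell_*/2$ contribute to $v_p'(\ell_*/2)/p$ a geometric series with ratio $-e^{-p\ell_*\pm i\eta}$ and first term at most $t_*\|f\|_\infty e^{-p}$ in modulus. Since $|1+e^{-p\ell_*\pm i\eta}|\ge1$, we get $\|g\|\le Ct_*(m^{-1}+t_*)$. So \eqref{e:Data} holds.

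We need two exact identities,
\begin{equation}\label{e:TwoExact}
\Phi(t_*,0,b_*)=0,\qquad\qquad\Phi(t,-s,b)=\Phi(t,s,b).
\end{equation}
Cut the reference partition midway between the gaps. Then \eqref{e:Flux} holds, so on each cell $\calK_I(\cdot,y)$ has the same derivative at $f$ as $\langle K\cdot,\cdot\rangle$. Hence $f$ is the maximizer in \eqref{e:qI}, and $q_I(y)=q(y)/n=0$. Because $y''+y=2f$, Lemma~\ref{l:Bracket}(c) shows that $y$ minimizes $q_I$ for its boundary values. These are proportional to the ones in \eqref{e:Phi}, which proves the first identity. Next, Lemma~\ref{l:Bloch} implies that a Bloch wave is determined by $\eta$ up to a factor. So $\overline{u(-x)}$ is a multiple of $u(x)$, and the same holds, with the same factor, for $y$ and $v_p$. Computing $g$ at $-\ell_*/2$ instead of $\ell_*/2$ now gives $g=-\bar g$. For such $g$, the map $y\mapsto-\overline{y(-\,\cdot\,)}$ carries the problem \eqref{e:Phi} for $s$ to the one for $-s$. This proves the second identity.

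Define $\mu=2\partial_t\Phi/\partial_b\Phi$, evaluated at $(t_*,0,b_*)$, and $b_0=b_*+\mu t_*/2$. Lemma~\ref{l:Expand} and Cauchy's estimates give $\partial_bR=o(t_*)$ and $\partial_tR=o(t_*^2)$ at this point. With \eqref{e:TwoExact}, we obtain
\[
\frac\mu2=-\frac{\omega^2}4+\frac{3-4\vartheta+o(1)}{12}\,t_*^2,\qquad b_0=\frac{1-\vartheta+o(1)}6\,t_*^3 .
\]
These have the sizes required in Definition~\ref{d:Calib}. For $b=b_0-\mu t/2+d$ with $d\ge0$, it follows from \eqref{e:Rsmall} that
\begin{equation}\label{e:Factor}
\Phi=d+ts^2+\frac1{12}(t-t_*)^2\big(t+2(1-\vartheta)t_*\big)+\tilde R,\qquad\tilde R=o\big(d+t_*^3+t^3+ts^2\big).
\end{equation}
Outside the box $|t-t_*|\le t_*/4$, $|s|\le t_*/2$, $d\le t_*^3/2$, the explicit part of \eqref{e:Factor} is at least $c(d+t_*^3+t^3+ts^2)$, because $\limsup\vartheta<1$. So $\Phi>0$ there. On the polydisc of twice the size of the box, $\tilde R$ is holomorphic in $(t,s,d)$ and is $o(t_*^3)$. By \eqref{e:TwoExact} and the choice of $\mu$, we have $\tilde R=\partial_t\tilde R=\partial_s\tilde R=0$ at $(t_*,0,0)$. Cauchy's estimates therefore give
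\[
\tilde R=o\big(d+t_*s^2+t_*(t-t_*)^2\big)
\]
inside the box. Hence $\Phi>0$ there too, except at $(t,s,d)=(t_*,0,0)$.
\end{proof}

\section{Proofs of Theorems~\ref{t:Threshold}(1) and \ref{t:Window}}\label{s:Proof}
We return to the set $N\subset\T$ of Proposition~\ref{p:Structure}. By Lemma~\ref{l:Index}, $q\le0$ on a complex space $\mathcal E$ of dimension $n$. The remaining difficulty is that the gaps might drift, over many periods, relative to any evenly spaced system of cells. We show that such a drift would allow us to cover $\T$ with one cell too few.

\begin{prop}\label{p:Partition}
Suppose that a calibration satisfies $L-\mu m\le n(\pi-2b_0)$. Then $\T$ can be divided into $n$ centered cells, each of which satisfies \eqref{e:Budget} and $\Phi=0$.
\end{prop}

\begin{proof}
Put $s_0=\kappa^{1/5}$. We use without comment that $t_*\le C\kappa^3$ and $m\ge\kappa^{-6}$. By averaging over translates, there is an interval $U=[x^0,x^1]$ with endpoints in $N$ such that $|N\cap U|=s_0^{-3}$ and $|U|\le s_0^{-3}/\hat\eps=o(L)$. Introduce the coordinate
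\[
X(x)=\frac1{\pi-2b_0}\int_{x^0}^x(1-\mu\chi).
\]
Condition \eqref{e:Budget} says that a cell has $X$-length at most $1$. By hypothesis, $\T$ has $X$-length $n-\Delta$ with $\Delta\ge0$, and $L\ge k\pi$ gives $\Delta\le\kappa n$. For an interval $J$, let $W(J)=b_0|J|+\kappa|N\cap J|$. Proposition~\ref{p:Structure}(c) implies
\begin{equation}\label{e:Drift}
\dist\big(X(x')-X(x),\Z\big)\le C\big(\kappa+W([x,x'])\big)\qquad\text{for }x<x'\text{ in }N .
\end{equation}
In particular, $\dist(X,\Z)\le Cs_0^2$ on $N\cap U$.

\smallskip\noindent\emph{Step 1: off-center cells can be lengthened.}
Let $I(x)$ be the cell of $X$-length $1$ starting at $x$. Call $x$ \emph{central} if some point of $N$ has $X$-coordinate within $s_0$ of $X(x)+\frac12$. Define
\[
G(x)=0\ \text{ if $x$ is central},\qquad G(x)=\tfrac18\big(b_0+s_0^2|N\cap I(x)|\big)\ \text{ otherwise}.
\]
Call a cell $I$ starting at $x$ \emph{allowed} if its $X$-length $|I|_X$ lies in $[1-\kappa,1+G(x)]$.

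If $x$ is central, an allowed cell is centered, by Proposition~\ref{p:Structure}(b), and satisfies \eqref{e:Budget}. Hence $q_I\ge0$ on the hyperplane
\begin{equation}\label{e:Hyper}
y(x_+)=-e^{2\zeta}y(x_-).
\end{equation}
Moreover, if $y$ lies in this hyperplane and $q_I(y)=y(x_-)=0$, then $y=0$ on $I$ by Lemma~\ref{l:Bracket}(c). If $x$ is not central, the cosine in Lemma~\ref{l:Bracket}(b) has modulus at least $s_0$ on $N\cap I$. The left side of the condition there is then at least
\[
b_0+\tfrac14s_0^2|N\cap I|-2\big(|I|_X-1\big)_+\ge\tfrac12b_0,
\]
so $q_I$ is positive definite on a hyperplane.

It follows that \emph{$\T$ cannot be divided into $n-1$ allowed cells, the first of which starts at a non-central point.} Otherwise some nonzero $y\in\mathcal E$ would lie in all $n-1$ hyperplanes. By Lemma~\ref{l:Bracket}(a), every $q_I(y)$ would vanish. Then $y$ would vanish on the first cell, and successively on all the others.

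\smallskip\noindent\emph{Step 2: the gaps do not drift.}
Define points $x_j$ and allowed cells $I_j=[x_j,x_{j+1}]$ by
\[
X(x_j)=j-\tfrac12+z_j,\qquad z_0=2s_0,\qquad z_{j+1}=z_j+G(x_j).
\]
The point $x_0$ is not central, by Proposition~\ref{p:Structure}(b). If $\Delta\ge1$, then $n-1$ cells of equal $X$-length starting at $x_0$ would contradict Step 1. So $\Delta<1$. If $z_{n-1}\ge z_0+1-\Delta$, we would contradict Step 1 by replacing each $z_j$ with $\min(z_j,z_0+1-\Delta)$. Hence
\begin{equation}\label{e:Gain}
z_{n-1}<1+2s_0-\Delta,\qquad z_n\le1+3s_0 .
\end{equation}
For non-central $x_j$, we have $|N\cap I_j|\le|N\cap I(x_j)|+CG(x_j)$, and so
\begin{equation}\label{e:Step}
z_{j+1}-z_j\ge c\big(b_0+s_0^2|N\cap I_j|\big)\ge cW(I_j).
\end{equation}

As long as $z_j\le1-2s_0$ and $x_{j+1}\le x^1$, the point $x_j$ is not central, because $\dist(X,\Z)\le Cs_0^2$ on $N\cap U$. Since $s_0^2|N\cap U|\to\infty$, \eqref{e:Step} shows that there is $j_0=o(n)$ with $x_{j_0}\le x^1$ and $z_{j_0}>1-2s_0$. By \eqref{e:Gain}, we conclude that $\Delta\le4s_0$ and that $|z_j-1|\le3s_0$ for $j_0\le j\le n$.

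Consider the cells $I_j$ with $j_0\le j<n$. If $x_j$ is central, then $\dist(X,\Z)\le5s_0$ on $N\cap I_j$. By \eqref{e:Step}, the sum of $W(I_j)$ over the remaining cells is at most $Cs_0$. Given $x'\in N\cap[x^1,x_n]$, apply \eqref{e:Drift} with $x$ the last point of $N\cap[x^1,x']$ that either equals $x^1$ or lies in a cell with central starting point. Since $[x^0,x_n]$ contains a full period, we obtain
\begin{equation}\label{e:Locked}
\dist(X,\Z)\le Cs_0\qquad\text{on all of }N .
\end{equation}

\smallskip\noindent\emph{Step 3: making the constraints dependent.}
Now divide $\T$ into $n$ cells $I_j=[x_j,x_{j+1}]$ by $X(x_j)=(1-\Delta/n)j-\frac12+z$, where $|z|\le C_1s_0$. By \eqref{e:Locked} and $\Delta\le4s_0$, all these cells are centered and satisfy \eqref{e:Budget}. Their gap lengths $t_j$ do not depend on $z$, and their offsets $s_j$ are continuous in $z$; here we number the cells by $1\le j\le n$. If the constant $C_1$ is large, the offsets of all gaps are negative at $z=C_1s_0$ and positive at $z=-C_1s_0$. We can thus choose $z$ so that $\sum_jt_js_j=0$. Since $n$ is odd,
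\[
\prod_{j=1}^n\big(-e^{2\zeta_j}\big)=-e^{i\omega m}=1.
\]
So any $n-1$ of the $n$ conditions \eqref{e:Hyper} imply the last one, and some nonzero $y\in\mathcal E$ satisfies them all. By Lemma~\ref{l:Bracket}(a), $0\ge q(y)\ge\sum_jq_{I_j}(y)$, and hence every term vanishes. If $y$ vanished at one cut, it would vanish at all of them, and then identically. Therefore $y$ is nonzero at every cut, and $\Phi=0$ on every cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Threshold}(1)]
Consider a sequence with $k\to\infty$, $\eps\to0$, and $\gamma\ge1+\delta$, and let $\hat\rho$ be any minimizer in \eqref{e:Penal}. By \eqref{e:Ref}, the calibration of Proposition~\ref{p:CalibB} satisfies $L-\mu m\le L_*-\mu m=n(\pi-2b_0)$. Proposition~\ref{p:Partition} divides $\T$ into $n$ cells, all with $(t,s,b)=(t_*,0,b_*)$. Thus $N$ is a translate of the reference partition's Neumann set, and $\hat\rho$ is a rotation of $\one_{\calI_{1-\hat\eps}^n}$.

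Suppose that $\hat\eps<\eps$, and expand the components of the vector $u$ from Proposition~\ref{p:Structure}(d) in Bloch waves. Waves with different $\eta$ are orthogonal both for $\int(1-\chi)|u|^2$ and for the sum of $|u|^2$ over the right endpoints of the gaps. Lemma~\ref{l:Bloch} then gives $\kappa^3\le C(m^{-2}+t_*^2)$, contrary to the definition of $\kappa$. So $\hat\eps=\eps$. It follows that every minimizer of $\lambda_k$ in $\calA_\alpha$ also solves \eqref{e:Penal}, and is therefore a rotation of $\one_{\calI_\alpha^n}$.

As the sequence was arbitrary, for each $\delta>0$ there is $\eps_0(\delta)>0$ such that the conclusion holds whenever $k$ is large, $\eps\le\eps_0(\delta)$, and $\gamma\ge1+\delta$. Take $\alpha_0=1-\eps_0(1)$. This covers $\gamma\ge2$. In the range $1+\delta\le\gamma\le2$, the condition $\eps\le\eps_0(\delta)$ is automatic for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Window}]
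In view of Section~\ref{s:Equal} and Theorem~\ref{t:Threshold}(1), only the lower bound in \eqref{e:WinMin} for $\gamma_0\le1$ remains. For the calibration of Lemma~\ref{l:CalibA}, $\Phi$ does not vanish under \eqref{e:Budget}. Hence the hypothesis of Proposition~\ref{p:Partition} must fail, that is,
\[
L>n\pi-\frac{\pi^2}{2m}-\frac{mt_*^2}6\big(\vartheta^2+12\delta\big).
\]
Here $\vartheta\to1/\gamma_0$ by \eqref{e:Theta}, $m\ge\pi k\hat\eps$, and $mt_*^2\sim\pi\gamma_0(\log k)/k$. Since $\delta>0$ is arbitrary,
\[
\lambda_k(\hat\rho)\ge\frac n2-\frac1{4k\hat\eps}-\Big(\frac1{\gamma_0}+o(1)\Big)\frac{\log k}{12k}.
\]
Finally, by the minimality of $\hat\rho$ in \eqref{e:Penal} and because $\kappa^3k^2\eps\hat\eps\to\infty$,
\[
\sigma_{k,\alpha}^\bigtriangledown-\lambda_k(\hat\rho)\ge\frac k2\kappa^3(\eps-\hat\eps)\ge\frac1{4k\hat\eps}-\frac1{4k\eps}.
\]
Adding the last two inequalities completes the proof.
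\end{proof}

\end{document}
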